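# How Far Can Masking Go? A Sharp Threshold for Joint Vision–Language Learning in a ReLU Model

Claude

*Autonomous unpublished manuscript*

## Abstract

SCAP masks input tokens during action-expert pretraining in order to protect joint vision–language modeling. Its analysis uses a hand-built gate and cannot distinguish token masking from modality dropout. We determine what masking can achieve when the gates are those of a bias-free two-layer ReLU network with fixed output weights, trained by population gradient flow. The target is $D+\gamma CH$ with $0<\gamma<2n/(n+2)$. The cue $D$ appears in $n$ tokens, and the product $CH$ requires both modalities. We fix a finite pretraining schedule, follow it with unlimited full-input training, and take small initialization and large width.

Every schedule of whole-modality masks fails to learn the joint term. Among schedules that treat all tokens alike, which include SCAP, **some schedule learns it if and only if $\gamma>1/(2n)$**. SCAP at any fixed retention rate learns it, for suitable durations, when $\gamma>1/2$. At $\gamma=1/n$, fixed-rate SCAP fails unless pretraining lasts longer than $2^{n-2}$, whereas a schedule of increasing token counts succeeds in time $O(n^3)$. Schedules that know which token carries which cue succeed throughout the range of $\gamma$.

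## 1. Introduction

A vision–language–action policy often has an easy way to predict most of an action. The scene may reveal the instruction, while only a small part of the action depends on combining the two. Lin et al. [1] show that vision-only (VA) or language-only (LA) pretraining can permanently close the pathway for this joint part. Their remedy, Stochastic Context for Action Expert Pretraining (SCAP), hides random tokens before full-input training begins. In their four-parameter diagnostic, the pathway survives if both joint cues are retained often enough.

That diagnostic leaves the role of *token* masking unexplained. Keeping each token independently with probability $q$ gives it exactly the same loss as keeping each whole modality independently with probability $q$. Yet [1, Table 1] reports an average success rate of 57.54% for SCAP and 47.61% for its modality-dropout baseline, at different mask rates. The diagnostic also does not say how much a better mask schedule could gain. We therefore ask which joint terms can be learned by some schedule of masks.

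We answer this question for a ReLU network on the cues of [1]. The cue $D$ appears in $n$ tokens, and the target $D+\gamma CH$ is a weighted sum of the two action coordinates of [1]. Each neuron turns out to contain a gate of the kind assumed there, and the weights on visible copies of $D$ close it. Hiding all copies opens the gate. The joint weights can then grow enough to tolerate one visible copy, then two, and so on. The steps of this ladder are at least $1/n$ apart, and training on one step reaches $2\gamma$ beyond it.

All results concern a bias-free two-layer network with fixed output weights, population gradient flow, and $0<\gamma<2n/(n+2)$. The schedule is fixed before the initialization scale tends to zero and the width tends to infinity. Our contributions are:

- **A separation between modality masks and token masks.** No schedule of VA, LA, modality dropout and full inputs learns the joint term, at any width (Theorem 1). For $\gamma>1/2$, SCAP learns it at every retention rate, given a suitable duration (Theorem 3).
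- **The exact limit of masks that treat tokens alike.** Every such schedule fails for $\gamma\le 1/(2n)$ (Theorem 2). An explicit one succeeds for every larger $\gamma$ in our range (Theorem 4). Knowledge of the token roles removes the threshold (Theorem 5).
- **An exponential improvement over a fixed rate.** At $\gamma=1/n$, SCAP fails at every rate for pretraining durations up to $2^{n-2}$. The schedule of Theorem 4 needs duration at most $256n^2(n+2)$.

## 2. Related Work

**Multimodal pretraining and masking.** We take the cues, the two-stage protocol and the question of pathway closure from [1]. VA pretraining is used in APT [2], and modality dropout goes back to ModDrop [3]. Huang et al. [4] prove that modalities can compete under joint training. Kontras et al. [5] observe inconsistent gains from random masks on a cross-modal XOR task with a spurious feature. The closest theorem on masking is due to Oh and Yun [6], who show that Cutout learns rare features but not extremely rare ones. These works study particular training methods. Our lower bounds cover all finite schedules in a class, and for exchangeable masks the constant is exact.

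**Small initialization and XOR.** That small initialization determines activation patterns early is due to Maennel et al. [7]. Boursier and Flammarion [8] use this effect to prove convergence to a linear predictor at every width on a three-point dataset. Our trap has the same character. We also use the odd–even decomposition of ReLU on symmetric data, as in Lyu et al. [9], and the neuron coordinates of Glasgow's analysis of XOR [10]. LaBonte and Muthukumar [11] prove that a linear shortcut suppresses XOR learning over a bounded training horizon. The works [8, 10, 11] train both layers, and [10, 11] treat SGD in high dimension. Our model is simpler in these respects, but its objective may change during pretraining and its final training stage is unlimited.

**Curricula.** Geras and Sutton [12] schedule the corruption level of denoising autoencoders. Abbe, Cornacchia and Lotfi [13] prove that presenting sparse inputs first accelerates parity learning. Our schedule shares the idea of moving from sparse to dense inputs. Its purpose is to keep a gate open, and it attains the best threshold in its class.

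## 3. Masked Pretraining of a ReLU Network

Let $C,D,H$ be independent uniform signs and fix $n\ge2$. The input and target are
$$
x=(\underbrace{D,\dots,D}_{n},C,H),\qquad Y=D+\gamma CH,\qquad 0<\gamma<\bar\gamma:=\frac{2n}{n+2}. \tag{1}
$$
This range of $\gamma$ is assumed throughout, and $1\le\bar\gamma<2$. Tokens $1,\dots,n-1$ and $C$ are visual. Tokens $n$ and $H$ are linguistic. For $n=2$ these are the four cues of [1].

A *mask* $M$ is the set of retained tokens, and $x_M$ is $x$ with the other coordinates set to zero. Its *level* $J=|M\cap[n]|$ counts the visible copies of $D$. It is *joint* if it contains $C$ and $H$, and $I_M$ is the indicator of this event. We call $\{C,H\}$ the *isolating mask*.

The network has even width $m$ and fixed signs $\sigma_i=(-1)^i$:
$$
f(x)=\frac2m\sum_{i=1}^m\sigma_i[w_i\cdot x]_+,\qquad \mathcal L_Q=\tfrac12\,\mathbb E\,(f(x_M)-Y)^2. \tag{2}
$$
Here $M\sim Q$ is independent of the cues. The weights start independently and uniformly in $[-\varepsilon,\varepsilon]^{n+2}$. They follow $\dot w\in-m\,\partial\mathcal L_Q(w)$, where $\partial$ is the Clarke subdifferential.

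A *route* is a finite sequence of stages, each with a fixed mask law and a finite duration, followed by full-input training forever. The total duration of these stages is $T_{\rm p}$. We distinguish three kinds of route.

- A *whole-modality* route retains or hides each modality as a block.
- An *exchangeable* route uses laws in which $Q(M)$ depends only on $|M|$.
- A *SCAP* route has one stage, in which tokens are retained independently with probability $q\in(0,1)$. It is exchangeable.

A route **learns** if, with probability tending to one as $\varepsilon\to0$ and $m\to\infty$, every solution of the flow has full-input loss tending to zero. It **fails** if, in the same sense, $f(x)\to D$, so that the loss tends to $\gamma^2/2$. No relation between $\varepsilon$ and $m$ is required.

### 3.1 The Gate Inside Each Neuron

Write $v_i=\sigma_iw_i=(z_i,c_i,h_i)$ with $z_i\in\mathbb R^n$. Then
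$$
f(x)=\frac1m\sum_i\big(v_i\cdot x+\sigma_i|v_i\cdot x|\big).
$$
Set $p_i=c_i+\sigma_ih_i$, $b_i=c_i-\sigma_ih_i$ and $s_{i,M}=\sum_{l\in M\cap[n]}z_{il}$. Averaging first over $D$ shows that, for a joint mask,
$$
\sigma_i\,\mathbb E\big[CH\,|v_i\cdot x_M|\big]=\tfrac12\big(\max\{|p_i|,|s_{i,M}|\}-\max\{|b_i|,|s_{i,M}|\}\big). \tag{3}
$$
If $s_{i,M}>\max\{|p_i|,|b_i|\}=|c_i|+|h_i|$, this expression and its gradient vanish. We then call the neuron *closed* for $M$.

Consider an *ideal network* in which $z_i=u\in\mathbb R^n$, $b_i=0$ and $p_i=e_i\tau$. Here $\tau\ge0$, and the four classes $(\sigma_i,e_i)\in\{\pm1\}^2$ have equal size. With $s_M=\sum_{l\in M\cap[n]}u_l$, its output is
$$
f(x_M)=s_MD+\tfrac12I_M\,[\tau-|s_M|]_+\,CH. \tag{4}
$$
Let $\mathbf 1_M\in\mathbb R^n$ indicate the visible copies of $D$. When $s_M\ge0$ for the joint masks being sampled, the ideal network follows the *reduced flow*
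$$
\dot u=\mathbb E_M\big[\mathbf 1_M\big(1-s_M-\tfrac12I_M\rho_M\chi_M\big)\big],\qquad \dot\tau=\mathbb E_M[I_M\rho_M\chi_M]. \tag{5}
$$
Here $\rho_M=\gamma-\frac12[\tau-s_M]_+$ is the joint residual, and $\chi_M=\mathbf 1\{\tau>s_M\}$ indicates an *open gate*. The gate of the isolating mask always counts as open. The flow starts at $(u,\tau)=(0,0)$. Appendix B gives conditions under which the random network follows it.

For an exchangeable route all coordinates of $u$ agree, and $u$ denotes their common value. Put $B_k=\Pr(I_M=1,\ J=k)$ and $\rho_k=\gamma-\frac12[\tau-ku]_+$. Then
$$
\dot u=\frac1n\mathbb E[J(1-Ju)]-\frac1{2n}\sum_{k\text{ open}}kB_k\rho_k,\qquad \dot\tau=\sum_{k\text{ open}}B_k\rho_k. \tag{6}
$$

### 3.2 Failure of Whole-Modality Masks

When the isolating mask is absent, the weights on $D$ close every neuron before the joint weights can grow.

**Theorem 1.** *Consider a whole-modality route, or an exchangeable route with $B_0=0$ in every stage. There is an $\varepsilon_0>0$, depending on $n$, $\gamma$ and the route, with the following property. For every even width and every initialization with $\max_i\|w_i\|_\infty\le\varepsilon_0$, every solution satisfies $f(x)\to D$.*

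The theorem includes direct full-input training, which always retains both joint cues. Frequent joint retention, the protective condition in [1], therefore does not suffice in this network. The theorem also covers any exchangeable sampler that always hides fewer than $n$ tokens. Appendix C gives the proof.

### 3.3 The Limit of Exchangeable Masks

Suppose that only level $0$ is open. Then $\dot\tau=B_0(\gamma-\tau/2)$, so
$$
\tau<2\gamma,\qquad \tau(T)\le\gamma\int_0^TB_0. \tag{7}
$$
While $u\le1/n$, every mask contributes nonnegatively to $\dot u$. Exchangeability gives each two-token mask probability $B_0$. There are $2n$ such masks at level $1$ and $\binom n2$ at level $2$. Hence
$$
\dot u\ \ge\ 2B_0(1-u)+(n-1)B_0(1-2u)\ \ge\ (n-1)B_0\ \ge\ \frac{n-1}{\gamma}\,\dot\tau. \tag{8}
$$
Since $\gamma<\bar\gamma\le n-1$, we have $\tau<u$ from the time $u$ becomes positive until it reaches $1/n$. Afterwards $u$ stays at least $1/n$. Thus **no positive level can open before $\tau$ reaches $1/n$**. Together with (7), this identifies the obstruction.

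**Theorem 2.** *If $\gamma\le1/(2n)$, every exchangeable route fails.*

Appendix D transfers this calculation to the random network. The delicate case is a route that introduces the isolating mask late, because its earlier stages might unbalance the four classes.

### 3.4 SCAP at a Fixed Rate

For SCAP, $B_0=q^2(1-q)^n$. While only level $0$ is open, $u$ approaches $1/(1+(n-1)q)$.

**Theorem 3.** *Fix $q\in(0,1)$.*

*(a) The SCAP route fails if*
$$
\gamma\le\frac1{2(1+(n-1)q)}\qquad\text{or}\qquad T_{\rm p}\le\frac1{n\gamma\,q^2(1-q)^n}.
$$
*In particular, at $\gamma=1/n$ it fails whenever $T_{\rm p}\le2^{n-2}$, whatever the rate $q$.*

*(b) If $\gamma>1/2$, the SCAP route learns for all $T_{\rm p}$ in some nonempty open interval.*

Part (b) and Theorem 1 separate token masks from all whole-modality routes. Part (a) shows the cost of a fixed rate. A weak joint term requires a high retention rate, which makes the isolating mask rare. Appendix E proves both parts.

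### 3.5 Reaching the Limit with a Count Schedule

Changing the law over time removes this cost. Let $U_R$ be the uniform law on masks with exactly $R$ tokens. For $\gamma>1/(2n)$, put
$$
\delta=\tfrac14\min\{1,\,2n\gamma-1\},\qquad \omega=\frac{\delta}{4n}.
$$
In stage $k=0,\dots,n-1$, use the law
$$
Q_k=(1-\omega)\,\mathrm{Full}+\omega\,U_{k+2}, \tag{9}
$$
where $\mathrm{Full}$ retains every token. Full inputs hold $u$ near its smallest sustainable value, $1/n$. The masks with $k+2$ tokens then carry $\tau$ from level $k$ past level $k+1$.

**Theorem 4.** *If $\gamma>1/(2n)$, there are deterministic stage durations, with $T_{\rm p}\le16n^2(n+2)/\delta^2$, for which route (9) learns.*

By Theorems 2 and 4, an exchangeable route that learns exists exactly when $\gamma>1/(2n)$. The obstruction comes from treating tokens alike, as the last result shows.

**Theorem 5.** *For every $\gamma\in(0,\bar\gamma)$, some route with nonexchangeable mask laws learns.*

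This route moves the weight on one copy of $D$ in small steps, keeping it just below $\tau$. Appendix F proves Theorems 4 and 5.

## 4. Conclusion

In this model, whole-modality masks cannot recover the joint term. Exchangeable masks recover it exactly above $\gamma=1/(2n)$, and a count schedule can be exponentially faster than any fixed SCAP rate. Passing that threshold requires masks that distinguish tokens.

We do not determine the outcome of long fixed-rate SCAP pretraining between the bounds of Theorem 3, or of any route for $\gamma\ge\bar\gamma$. Our time bounds concern gradient-flow time, and we do not quantify the required width or initialization scale. Trained output weights, biases and stochastic gradients are outside the analysis. The results give a mechanism by which token masks can outperform modality masks, without establishing that it causes the empirical gains in [1].

---

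**Organization.** Appendix A studies individual neurons, and Appendix B relates the network to the reduced flow. Appendices C–F prove the theorems in order.

## A. Dynamics of Individual Neurons

Positive constants $K,\nu$ and implicit constants may depend on $n$, $\gamma$, the route and a fixed time horizon. They never depend on $m$, $\varepsilon$ or the chosen solution. A mask is *in use* if it has positive probability in the current stage. We drop the subscript $M$ from $s_M$ and $s_{i,M}$ for the full mask.

We discard stages that use only the empty mask, since they do not move the weights. If no stage remains, we count the first unit of full-input training as a stage.

Away from kinks, the flow is
$$
\dot v_i=\mathbb E\big[(Y-f(x_M))\,(1+\sigma_i\operatorname{sgn}(v_i\cdot x_M))\,x_M\big]. \tag{10}
$$
At a kink, the velocity is a convex combination of such expressions. They use the same residual and the sign patterns of generic vectors arbitrarily close to $v_i$. We read all formulas below in this sense, so linear bounds on the velocity extend to kinks. Differential inequalities hold almost everywhere.

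By (10), speeds are at most $K(1+\max_i\|v_i\|)$. They are therefore uniformly bounded on bounded time intervals.

### A.1 The Neuron Equations

**Lemma 1.** *Let $s_M,\rho_M$ be numbers, with $s_M=0$ at level $0$. Suppose that*
$$
f(x_M)=s_MD+I_M(\gamma-\rho_M)CH+O(\eta)
$$
*for all masks in use. Put $\chi_{i,M}=\mathbf 1\{|p_i|>|s_{i,M}|\}$ and $\chi'_{i,M}=\mathbf 1\{|b_i|>|s_{i,M}|\}$. Then, up to errors $O(\eta)$,*
$$
\begin{aligned}
\dot z_i&=\mathbb E_M\big[\mathbf 1_M\big(1-s_M-\tfrac12I_M\rho_M\operatorname{sgn}(s_{i,M})(\chi_{i,M}-\chi'_{i,M})\big)\big],\\
\dot p_i&=\operatorname{sgn}(p_i)\,\mathbb E_M[I_M\rho_M\chi_{i,M}],\\
\dot b_i&=-\operatorname{sgn}(b_i)\,\mathbb E_M[I_M\rho_M\chi'_{i,M}].
\end{aligned}\tag{11}
$$

*Proof.* Condition on $M$ and $x_M$. The term $CH$ has conditional mean zero unless $M$ is joint, and $D$ has conditional mean zero at level $0$. We may therefore use the residual $(1-s_M)D+I_M\rho_MCH+O(\eta)$ in (10).

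Reversing all three cues gives $\mathbb E[D\operatorname{sgn}(v_i\cdot x_M)x_M]=0$ and $\mathbb E[CHx_M]=0$. The remaining terms are $(1-s_M)\mathbf 1_M$ in the $z$-coordinates and $I_M\rho_M$ times the gradient of (3) with respect to $v_i$. ∎

### A.2 Closure at the Start of Training

**Lemma 2.** *Suppose the first stage is exchangeable. There are $T_0,\nu,K>0$ such that, for small $\varepsilon$,*
$$
s_{i,M}-\max\{|p_i|,|b_i|\}\ge\nu T-K\varepsilon\qquad(0\le T\le T_0) \tag{12}
$$
*for every neuron and every mask of positive level. For a whole-modality first stage, (12) holds for the full mask.*

*Proof.* Bounded speeds give $f=O(\varepsilon+T)$. Apply Lemma 1 with $s_M=0$, $\rho_M=\gamma$ and $\eta=\varepsilon+T$.

For a whole-modality law, let $Q_V,Q_L,Q_F$ be the probabilities of vision-only, language-only and full inputs. The left side of (12) has derivative at least
$$
(n-1)Q_V+Q_L+Q_F\big(n-\tfrac{n\gamma}2-\gamma\big)-O(\varepsilon+T).
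$$
The bracket equals $n(1-\gamma/\bar\gamma)>0$, which proves the claim.

For an exchangeable law, let $\pi>0$ be the retention probability of a token. The law is a mixture of the $U_R$. Under $U_{j+2}$ we have $B_j=\pi(j+1)/(n+1)$. Hence in general
$$
\pi\ge\sum_j B_j\,\frac{n+1}{j+1}.
$$

We use downward induction on the level $k\ge1$. Assume that all levels above $k$ are closed from time $O(\varepsilon)$ onward, which is vacuous for $k=n$. From that time, (11) bounds the derivative for a mask of level $k$ below by
$$
k\Big[\pi-\gamma\sum_{j\le k}B_j\Big(\frac1k+\frac j{2n}\Big)\Big]-O(\varepsilon+T).
$$
For $j\le k$,
$$
(j+1)\Big(\frac1k+\frac j{2n}\Big)\le1+\frac1k+\frac{k(k+1)}{2n}\le\frac{n+1}{\bar\gamma}.
$$
The second inequality follows from convexity in $k$ and the cases $k=1$ and $k=n$. The square bracket is thus at least $\pi(1-\gamma/\bar\gamma)>0$. The earlier interval costs only $O(\varepsilon)$. Integration proves (12) at level $k$, after decreasing $T_0$ if necessary. ∎

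### A.3 Permanent Closure under Full Inputs

A bar with superscript $\sigma$ denotes an average over the neurons of sign $\sigma$. If every neuron is closed for $M$, then $\operatorname{sgn}(v_i\cdot x_M)=D$ and $f(x_M)=\bar v^{D}\cdot x_M$. The contribution of $M$ to (10) is then $\mathbb E[(Y-f)x_M\mid D=\sigma_i]$. In the coordinates $(z,c,h)$ it equals
$$
\big((1-\bar s_M^{\sigma_i})\mathbf 1_M,\ -\bar c^{\sigma_i}\mathbf 1\{C\in M\},\ -\bar h^{\sigma_i}\mathbf 1\{H\in M\}\big). \tag{13}
$$

**Lemma 3.** *Let $\tau,\eta\ge0$ and $s$ satisfy $\tau+6\eta<\min\{s,1\}$. Suppose that, when full-input training starts,*
$$
|s_i-s|\le\eta,\qquad |c_i|+|h_i|\le\tau+\eta,\qquad |\bar c^\pm|,|\bar h^\pm|\le\eta
$$
*for all $i$. Then $f(x)\to D$.*

*Proof.* While all neurons are closed, (13) gives the same velocity to all neurons of one sign. The means $(\bar s^\sigma,\bar c^\sigma,\bar h^\sigma)$ converge monotonically to $(1,0,0)$. Therefore
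$$
s_i\ge\min\{s,1\}-3\eta>\tau+3\eta\ge|c_i|+|h_i|.
$$
The neurons stay closed forever, and $f(x)=\bar v^D\cdot x\to D$. ∎

## B. From the Reduced Flow to the Network

### B.1 Tracking

A *tie* is a time $T>0$ at which $\tau=s_M$ for a joint mask in use. Suppose the first stage is exchangeable with $B_0>0$. We start the reduced flow with only level $0$ open, as (8) permits. Call its trajectory *regular* on $[0,T_b]$ if the following hold for $T>0$.

1. We have $\tau>0$, and $s_M>0$ for every joint mask of positive level in use.
2. We have $\tau\le2\gamma$ whenever the isolating mask is in use.
3. There are finitely many ties, and none is at a stage boundary. At each tie, $\tau-s_M$ has positive left derivative for every tied mask $M$ in use.

**Lemma 4.** *Let $e_i=\operatorname{sgn}p_i(0)$. For a regular trajectory,*
$$
\Delta(T)=\max_i\max\{\|z_i-u\|_\infty,\ |p_i-e_i\tau|,\ |b_i|\}
$$
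*tends to zero in probability as $\varepsilon\to0$ and $m\to\infty$. The convergence is uniform over $T\le T_b$ and over all solutions.*

*Proof.* Let $\zeta$ be the largest deviation of a class frequency from $1/4$. The law of large numbers gives $\zeta\to0$ in probability. The output differs from (4) by $O(\Delta+\zeta)$, so Lemma 1 applies with this error.

Say that the gates *agree* if the following hold for every neuron:

- $\operatorname{sgn}p_i=e_i$;
- for each joint mask of positive level in use, $s_{i,M}>|b_i|$ and $\chi_{i,M}=\chi_M$.

In this case the equations for $z_i$ and $p_i$ match (5) up to $O(\Delta+\zeta)$. Only the isolating mask contributes to the main term of $\dot b_i$, and by condition 2 it cannot increase $|b_i|$. Thus
$$
\dot\Delta\le K(\Delta+\zeta)\qquad\text{while the gates agree.} \tag{14}
$$

On a short initial interval $[0,T_0]$, the approximation used in Lemma 2 gives $\frac{d}{dT}|p_i|\ge\gamma B_0-O(\varepsilon+T)>0$. The signs $e_i$ are therefore preserved. By Lemma 2, the gates agree from time $O(\varepsilon)$ to $T_0$. Bounded speeds and (14) give $\Delta=O(\varepsilon+\zeta)$ on $[0,T_0]$.

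On any later compact interval without ties, a sufficiently small $\Delta$ forces agreement. Grönwall's inequality then propagates $\Delta\to0$ across that interval.

It remains to cross a tie $T_*$. Convergence at all earlier times and bounded speeds imply $\Delta(T_*)\to0$. At the tie, opening the gate of a tied mask $M'$ increases the derivative of $\tau-s_M$ by
$$
Q(M')\,\gamma\,\big(1+\tfrac12|M\cap M'\cap[n]|\big)\ge0.
$$
By condition 3, this derivative is positive for all values in $[0,1]$ of the tied gate indicators.

On $[T_*,T_*+h]$ we have $\Delta\le\Delta(T_*)+Kh$. For a small fixed $h$, Lemma 1 therefore gives $\frac d{dT}(|p_i|-s_{i,M})\ge\nu$ for all neurons and tied masks. All these gates open within time $O(\Delta(T_*))$. Agreement is restored with an error tending to zero, and (14) applies again. ∎

### B.2 Convergence to Zero Loss

**Lemma 5.** *Suppose the reduced trajectory is regular on $[0,T_{\rm p}]$ and satisfies one of the following at $T_{\rm p}$:*

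- *(a) $\tau>s\ge1-\gamma/2$;*
- *(b) $s>\tau>1$;*
- *(c) $0<s<\tau$ and $1<\tau<2\gamma$.*

*Then the route learns.*

*Proof.* We first continue the reduced flow under full inputs. While the gate is open, $\xi=1-s$ and $\rho=\gamma-(\tau-s)/2$ satisfy
$$
\dot\xi=-n\xi+\tfrac n2\rho,\qquad \dot\rho=\tfrac n2\xi-\tfrac{n+2}4\rho. \tag{15}
$$
The matrix has negative trace and determinant $n/2$, so all solutions of (15) tend to zero. The region $\{\xi\le\gamma/2,\ \rho\le\gamma\}$ is invariant, and $\dot\rho<0$ on its side $\rho=\gamma$. In case (a), the gate therefore stays open and $s$ stays positive.

In case (b), $\tau$ is constant while $s$ decreases to $\tau$. At the tie, $\tau-s$ has left derivative $n(\tau-1)>0$. Case (a) holds just afterwards.

In case (c), assume $\xi>\gamma/2$, since otherwise (a) holds. Initially $\rho>0$. While $\xi>\gamma/2$, the residual $\rho$ cannot reach zero, because $\dot\rho>0$ there. Hence $\tau$ increases and the gate stays open, with $\tau>1>s$. Also $\dot s=n(\xi-\rho/2)>0$. Since solutions of (15) tend to zero, we reach case (a) in finite time.

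In every case the trajectory remains regular, and $(s,\tau)\to(1,1+2\gamma)$.

Now consider a fixed small neighborhood of the limiting values $(s_i,p_i,b_i)=(1,e_i(1+2\gamma),0)$. In it, $\operatorname{sgn}(v_i\cdot x)$ is the majority of $D$, $e_iC$ and $e_i\sigma_iH$. The factor $1+\sigma_i\operatorname{sgn}(v_i\cdot x)$ in (10) is thus $g_{\sigma_i,e_i}$, where
$$
g_{\sigma,e}=1+\tfrac12(\sigma D+e\sigma C+eH-DCH).
$$
These four functions span $D$, $C$, $H$ and $1-DCH/2$. Multiplying the first three by linear functions spans all even functions on $\{\pm1\}^3$. Multiplying the last by linear functions then adds all linear functions.

The residual $r=Y-f$ is the sum of a linear and an even function. The form $\sum_{\sigma,e}\|\mathbb E[r\,g_{\sigma,e}\,x]\|^2$ is therefore positive definite on the space of possible residuals. If each class has frequency at least $1/8$, then
$$
\dot{\mathcal L}=-\frac1m\sum_i\|\mathbb E[r\,g_{\sigma_i,e_i}\,x]\|^2\le-\nu\mathcal L,\qquad \|\dot v_i\|\le K\sqrt{\mathcal L}.
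$$
These constants depend only on $n$. While the network stays in the neighborhood after a time $T_b$, each neuron moves by at most $K\sqrt{\mathcal L(T_b)}$.

Choose $T_b$ large and apply Lemma 4. With probability tending to one, the network is then well inside the neighborhood and its loss is too small for it to leave. Hence $\mathcal L\to0$. ∎

## C. Failure of Whole-Modality Masks

*Proof of Theorem 1.* Let $u$ solve $\dot u=\mathbb E_M[\mathbf 1_M(1-s_M)]$ from zero. We first check that the relevant sums $s_M$ stay bounded below after the time $T_0$ of Lemma 2.

For an exchangeable route, $\dot u\ge0$ when $u\le1/n$. So $u\ge\min\{u(T_0),1/n\}>0$ after $T_0$.

For a whole-modality route, the only joint mask is the full mask. Put $a=\sum_{l<n}u_l$ and $d=u_n$. Then
$$
\dot a=(n-1)\big[Q_V(1-a)+Q_F(1-a-d)\big],\qquad \dot d=Q_L(1-d)+Q_F(1-a-d).
$$
The square $[0,1]^2$ is invariant, and $s=a+d$ is nondecreasing when $s\le1$. So $s\ge\min\{s(T_0),1\}>0$ after $T_0$.

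Now put $\Delta=\max_i\|v_i-(u,0,0)\|_\infty$. Since $\sum_i\sigma_i=0$, we have $f(x_M)=s_MD+O(\Delta)$. While every neuron is closed for every joint mask in use, Lemma 1 gives $\dot\Delta\le K\Delta$.

Lemma 2 gives closure from time $O(\varepsilon)$ to $T_0$. After $T_0$, closure holds as long as $\Delta$ is below a fixed constant. For small $\varepsilon$, Grönwall's inequality thus gives $\Delta=O(\varepsilon)$ up to $T_{\rm p}$, uniformly in the width. Apply Lemma 3 with $\tau=0$. ∎

## D. The Limit of Exchangeable Masks

*Proof of Theorem 2.* By (7) and (8), the reduced trajectory has $\tau<\min\{u,1/n\}$ at all positive times. Let $T_1$ be the start of the first stage with $B_0>0$. If there is no such stage, Theorem 1 applies. If $T_1=0$, the trajectory is regular, and Lemmas 4 and 3 show that the route fails.

Assume $T_1>0$. Lemma 2 and the proof of Theorem 1 give a constant $K_0$ such that all positive levels are closed on $[K_0\varepsilon,T_1]$. They also give $\|v_i-(u,0,0)\|_\infty=O(\varepsilon)$ on that interval. We show that the four classes remain nearly balanced. Below, $o(\cdot)$ terms are in probability and uniform over solutions.

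**Step 1: the initial transient.** Put $y_i(t)=(z_i,p_i,b_i)(\varepsilon t)/\varepsilon$ for $0\le t\le K_0$. Up to an error $O(\varepsilon)$, this path follows (11) with $s_M=0$ and $\rho_M=\gamma$. That vector field does not depend on $\sigma_i$ or on the other neurons.

Since $B_0=0$, the field is constant on each cell cut out by the linear forms $s_{i,M}\pm p_i$ and $s_{i,M}\pm b_i$, with $M$ of positive level. In every cell,
$$
\dot z_{il}\ge\pi(1-\gamma/2),\qquad |\dot p_i|,|\dot b_i|\le\gamma\pi.
$$
Each form therefore increases at rate at least $\pi(1-3\gamma/2)>0$, as $\gamma\le1/4$. From any point, a solution immediately enters the cell in which the vanishing forms are positive. So the unperturbed solution is unique and crosses each hyperplane at most once.

Let $\Phi$ be its time-$K_0$ map. The inclusion has closed graph and convex values. Arzelà–Ascoli and uniqueness show that $\Phi$ is continuous and that
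$$
y_i(K_0)=\Phi(y_i(0))+o(1)\qquad\text{uniformly in }i.
$$
The map $\Phi$ commutes with $(p,b)\mapsto(-p,-b)$. It preserves the sign of a nonzero $p$ and does not decrease $|p|$.

The $y_i(0)$ are independent, with one symmetric law for both signs $\sigma_i$. Recall that $c_i=(p_i+b_i)/2$ and $h_i=\sigma_i(p_i-b_i)/2$. By the law of large numbers,
$$
\eta:=\max\Big\{|\bar c^\pm|,\ |\bar h^\pm|,\ \Big|\frac1m\sum_i\sigma_i|c_i|\Big|,\ \Big|\frac1m\sum_i\sigma_i|h_i|\Big|\Big\}
$$
is $o(\varepsilon)$ at time $K_0\varepsilon$.

**Step 2: waiting for the isolating mask.** On $[K_0\varepsilon,T_1]$, formula (13) shows that masks of positive level contribute $O(\eta)$ to $\dot c_i$ and $\dot h_i$. The only other nonempty masks in use are $\{C\}$ and $\{H\}$. Under each, the target has conditional mean zero and the output is $O(\eta)$.

Hence $|\dot c_i|+|\dot h_i|\le K\eta$, and so $\dot\eta\le K\eta$. Every $p_i$ moves by $o(\varepsilon)$ during this interval. Since $p_i(0)/\varepsilon$ has no atom at zero, all but $o(m)$ neurons satisfy $\operatorname{sgn}p_i(T_1)=e_i$. Call the others *exceptional*.

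**Step 3: the remaining stages.** Let $\zeta=o(1)$ bound both the exceptional fraction and the deviations of the class frequencies. Define $\Delta$ as in Lemma 4, but use $[\,|p_i|-\tau]_+$ in place of $|p_i-e_i\tau|$ for exceptional neurons. Then $\Delta(T_1)=O(\varepsilon)$, and the output still differs from (4) by $O(\Delta+\zeta)$.

On $[T_1,T_{\rm p}]$, the gap $u-\tau$ is bounded below. All positive levels therefore stay closed while $\Delta$ is small.

The nonexceptional neurons keep their signs. On a short fixed interval after $T_1$, this follows from
$$
\tfrac d{dT}|p_i|\ge B_0\rho_0-K(\Delta+\zeta)>0.
$$
Later it follows because $\tau$ is bounded below. For exceptional neurons, (11) gives $\frac d{dT}|p_i|\le\dot\tau+K(\Delta+\zeta)$.

Thus (14) holds, and $\Delta(T_{\rm p})=o(1)$. In particular $\bar c^\pm$ and $\bar h^\pm$ are $o(1)$. Since $\tau<\min\{nu,1\}$, Lemma 3 shows that the route fails. ∎

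## E. SCAP at a Fixed Rate

Write $\lambda=\mathbb E[J^2]/n=q(1+(n-1)q)$, so that $\frac1n\mathbb E[J(1-Ju)]=q-\lambda u$.

*Proof of Theorem 3(a).* While only level $0$ is open,
$$
u=\frac q\lambda(1-e^{-\lambda T}),\qquad \tau=2\gamma(1-e^{-B_0T/2}).
$$
If $2\gamma\le q/\lambda$, then $\tau<u$ for all $T>0$, because $B_0/2<\lambda$. If instead $\gamma B_0T_{\rm p}\le1$ divided by $n$, that is $T_{\rm p}\le 1/(n\gamma B_0)$, then $\tau<1/n$ up to $T_{\rm p}$, and (8) again gives $\tau<u$. In both cases the trajectory is regular and $\tau<u<1$. Lemmas 4 and 3 show that the route fails.

At $\gamma=1/n$, avoiding the first condition requires $1-q<n/(2(n-1))$. Then
$$
\frac1{n\gamma B_0}\ge(1-q)^{-n}>2^n(1-1/n)^n\ge2^{n-2}.\qquad∎
$$

*Proof of Theorem 3(b).* Follow (6) while $\tau<2\gamma$. All residuals $\rho_j$ are then positive, so $\dot\tau\ge B_0(\gamma-\tau/2)>0$. Also $u$ stays positive, since at $u=0$ we would have $\dot u\ge q-\gamma q^3/2>0$.

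We show that every tie satisfies condition 3 and that no gate closes again. Put $W_k=\dot\tau-k\dot u$. Between ties, $\dot\rho_j=-W_j/2$ for each open level $j$. Therefore
$$
\dot W_k=k\lambda\dot u-\frac12\sum_{j\text{ open}}B_j\Big(1+\frac{kj}{2n}\Big)W_j.
$$
Suppose $W_k=0$ for some $1\le k\le n$. Then $k\dot u=\dot\tau>0$, and $W_j\le\dot\tau$ for all $j$. Using $\sum_jB_j=q^2$, $\sum_jjB_j=nq^3$ and $\lambda\ge nq^2$, we obtain
$$
\dot W_k\ge\dot\tau\Big[\lambda-\frac{q^2}2\Big(1+\frac{nq}2\Big)\Big]>0.
$$
Opening a gate can only make $W_k$ jump upward. So once $W_k$ is positive, it remains positive, as do its left limits.

Initially $\tau-ku<0$. Before this quantity can reach zero, $W_k$ must have been positive. The tie therefore has positive left derivative, and $\tau-ku$ keeps increasing afterwards. By induction over the at most $n$ ties, the trajectory is regular.

Since $2\gamma>1$, the variable $\tau$ passes $1$ in finite time. Choose an open interval of times on which $1<\tau<2\gamma$ and there is no tie. For every $T_{\rm p}$ in it, case (b) or (c) of Lemma 5 applies. ∎

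## F. Schedules That Learn

### F.1 The Count Schedule

*Proof of Theorem 4.* We have $\delta\le1/4$ and $2\gamma\ge(1+4\delta)/n$. Put
$$
t_k=\frac{k+2\delta}n,\qquad P_k=\frac{(k+1)(k+2)}{(n+1)(n+2)}.
$$
Under $Q_k$, the joint masks in use have levels $k$ and $n$, and $B_k=\omega P_k$. For $k\le n-2$, end stage $k$ when the reduced flow reaches $\tau=t_{k+1}$.

While level $k$ is open and level $n$ is closed,
$$
\dot u=(1-\omega)(1-nu)+\omega G,\qquad \dot\tau=\omega P_k\rho_k, \tag{16}
$$
where $G=\frac1n\mathbb E_{U_{k+2}}[J(1-Ju)]-\frac k{2n}P_k\rho_k$. If $0\le nu\le2$ and $0\le\rho_k\le\gamma$, then $|G|\le2$. Under these conditions the band
$$
|nu-1|\le4\omega=\delta/n \tag{17}
$$
is invariant.

In stage $0$, inequality (8) keeps $\tau<u$ until $u$ reaches $1/n$. Since $t_1>1/n$, the trajectory enters the band before that stage ends. Throughout the stage, $\rho_0\ge\delta/n$.

In a stage $k\ge1$, the band and $t_k\le\tau\le t_{k+1}$ give
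$$
\frac\delta n\le\tau-ku\le\frac{1+3\delta}n,\qquad \rho_k\ge\frac\delta{2n}.
$$
So level $k$ stays open and the band is preserved. Level $n$ stays closed through stage $n-2$, because $t_{n-1}<1-\delta/n$.

In stage $n-1$, continue the affine system (16), with level $n$ held closed, until $\tau=t_n$. The same estimates apply. Since $t_n>1+\delta/n$, the function $\tau-nu$ goes from negative to positive.

The matrix of (16) has nonnegative off-diagonal entries, so its eigenvalues are real. The derivative of $\tau-nu$ therefore has at most one zero, counted with multiplicity. By Rolle's theorem, $\tau-nu$ has at most two. Its endpoint signs force exactly one zero, which is simple.

The true reduced flow coincides with (16) up to this tie, and the tie satisfies condition 3. End pretraining just afterwards. At the tie, $s\ge1-\delta/n>1-\gamma/2$. Hence case (a) of Lemma 5 applies, and the route learns.

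In each stage, $\tau$ advances by less than $2/n$ at speed at least $\omega P_k\delta/(2n)$. Stopping sufficiently soon after the last tie gives
$$
T_{\rm p}\le\frac{16n}{\delta^2}\sum_{k=0}^{n-1}\frac1{P_k}=\frac{16n^2(n+2)}{\delta^2}.\qquad∎
$$

### F.2 A Schedule That Distinguishes Tokens

*Proof of Theorem 5.* Begin with a SCAP stage short enough that it ends with $0<\tau<u<1$ and $\tau<\gamma$. Let $\delta$ be one quarter of this value of $\tau$. We then alternate two kinds of stage.

A *steering stage* with parameter $y\in(0,1)$ uses the masks $\{1\}$, $\{n\}$ and $\{1,n\}$. Their probabilities are proportional to $1/(1-y)$, $2/y$ and $2/y$. In the reduced flow, only $u_1$ and $u_n$ move. They follow the gradient flow of a strictly convex quadratic whose minimizer is $(y,\,1-y/2)$. No joint mask is in use, so regularity is preserved.

While $\tau\le1$, steer with $y=\tau-2\delta$ until
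$$
\tfrac32\delta<\tau-u_1<\tfrac52\delta.
$$
Then use only the mask $\{1,C,H\}$ for time $\delta/10$. As long as $\delta\le\tau-u_1\le3\delta$ during this stage,
$$
\gamma/2\le\dot\tau=\rho_M\le2,\qquad \delta\le u_1\le1,\qquad |\dot u_1|=|1-u_1-\rho_M/2|\le1.
$$
The gap $\tau-u_1$ changes by at most $3\delta/10$, so these bounds hold for the whole stage. There is no tie, and $\tau$ increases by at least $\gamma\delta/20$.

After finitely many repetitions, $\tau>1$. The coordinates $u_2,\dots,u_{n-1}$ are still positive. A final steering stage, with a suitable $y$ and duration, therefore gives $s>1$ and $s\ne\tau$. Case (a) or (b) of Lemma 5 completes the proof. ∎
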